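# THE EXPONENTIAL GAP BETWEEN RECORD-LEVEL AND CLIENT-LEVEL PERSONALIZED LOCAL PRIVACY IN FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated learning with an untrusted server can protect either each record of a client or the client's whole dataset. We determine how many more clients the second guarantee costs, allowing personalized budgets and arbitrary adaptive client sampling. Consider learning one of $e^d$ models to excess risk $\alpha$. Under record-level privacy with a constant budget, one client with $O(d/\alpha^2)$ records suffices. Under client-level privacy with $M$ records per client, the necessary and sufficient number of such clients is

$$\exp\Big((1+o(1))\,\frac{d^2}{16\alpha^2M}\Big),$$

as $\alpha\to0$ with the exponent well above $\ln(d/\alpha)$ and well below $d$. In this range every client can solve the problem alone. A lattice construction gives nearly the same lower bound with records of only $O(d)$ bits. Conversely, every record-level protocol with $m$ records and budget $\epsilon\le1$ per client can be simulated under client-level privacy at a cost of $\exp(O(\epsilon^2m^2/M))$ times a polynomial in its communication. This exponent is optimal.

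## 1. INTRODUCTION AND RELATED WORK

Federated Learning (FL) trains a model on data that stay with the clients. When the server is not trusted, clients randomize their messages. Chen et al. [1] give each client its own privacy budget and optimize the sampling probabilities for a non-convex objective, in order to understand how privacy, utility and client sampling constrain one another.

Their Personalized Local Differential Privacy (PLDP) protects one record in a client's dataset, as is usual in cross-silo FL [2]. The classical local model [3] protects everything that a participant holds, which is the guarantee needed when a client is a person. We ask whether sampling more clients, and sampling them well, can buy this stronger guarantee.

With one record per client, private selection among $e^d$ models needs $e^{\Omega(d)}$ clients [4]. Feldman and Ghazi [5] relate clients with $M$ records to $M$-wise statistical queries. They prove exponential lower bounds using targets that $M$ records do not determine. For sparse means, the cost of high dimension disappears once each client has enough records to locate the signal [6]. In general, correlated sampling [7] and the replicable learners of Bun et al. [8] show that polynomially many clients suffice when $M$ is about $d^2/\alpha^2$. The quadratic lower bound for replicability in [8] does not transfer, because its hard problem is easy in the local model. Conversions between the two units of privacy are also known for a trusted server [9].

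To our knowledge, no superpolynomial lower bound was known when each client holds enough data to learn privately by itself. Our contributions are as follows:

- **Sharp Client Complexity:** We prove upper and lower bounds for agnostic learning whose exponents match, including the constant $1/16$. The lower bound covers all interactive protocols and improper learners. The algorithm uses one bit per client.
- **Separation with Short Records:** Finding a large Fourier coefficient of a distribution on $O(n\log n)$-bit records needs $\exp(\Omega(\min\{n,n^2/M\}))$ clients. The proof uses the spectral gap of the space of lattices.
- **Optimal Conversion for All Tasks:** We simulate every record-level protocol at the client level with an optimal exponent. At polynomial cost, a budget $\epsilon_i$ on $m_i$ records can be replaced by client-level protection of about $(\epsilon_im_i)^2$ records. Up to logarithms, fewer records do not suffice.

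## 2. PRELIMINARIES AND MODEL

### 2.1. Overview

There are $N$ clients, and client $i$ holds a dataset $D_i$ of independent records from an unknown law $P$. Lower bounds for this case also apply when heterogeneous laws are allowed.

At each step the server selects a client, using public coins and all earlier messages. That client replies using its data and private coins. A client may be selected any number of times. The transcript $z$ consists of the public coins and the finitely many bits sent. Given the public coins, an attainable transcript or prefix has probability

$$\Pr[z\mid D_1,\dots,D_N]=\prod_i\ell_i(z,D_i),\qquad 0\le\ell_i\le1, \tag{1}$$

where $\ell_i=1$ if client $i$ has not spoken.

**Definition 1 (Two Units of PLDP).** *A protocol is record-level $(\epsilon_i,\delta)$-private if, for every $i$, all inputs $\mathbf D,\mathbf D'$ differing in one record of client $i$, and every event $\mathcal S$,*

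$$\Pr[z\in\mathcal S\mid\mathbf D]\le e^{\epsilon_i}\Pr[z\in\mathcal S\mid\mathbf D']+\delta .$$

*It is client-level private if this holds whenever the inputs differ only in $D_i$. Unless stated otherwise, $\delta=0$.*

In a client-level protocol each client holds $M$ records. The *mass* of a set of clients is $\sum_i(e^{\epsilon_i}-1)^2$. The mass $B$ of a protocol is the largest mass that it contacts in any execution. For constant budgets, $B$ is proportional to the number of sampled clients.

We use two standard primitives on fresh groups of clients with $\epsilon_i\le1$ [10, 11]. Put $t_i=\tanh(\epsilon_i/2)\ge(e^{\epsilon_i}-1)/4$.

*Polling.* Given $|\phi|\le1$, client $i$ sends a sign $y_i$ with mean $t_i\phi(D_i)$, which is client-level $\epsilon_i$-private. By Hoeffding's inequality, $\sum t_iy_i/\sum t_i^2$ is within $\tau$ of $\mathbb E\phi$ with probability $1-\beta$, using mass $O(\tau^{-2}\ln(2/\beta))$.

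*Counting.* Each client nominates an element of a set $\mathcal H$ by a common rule. It sends a sign $y_i$ with mean $t_i\sigma_i(\text{nominee})$, where the $\sigma_i(h)$ are independent public uniform signs. Then $\sum t_iy_i\sigma_i(h)/\sum t_i^2$ estimates all nomination probabilities within $\tau$ with probability $1-\beta$, using mass $O(\tau^{-2}\ln(2|\mathcal H|/\beta))$.

### 2.2. Problem Formulation

Let $\mathcal H$ be a set of $e^d$ models, let $f(h;x)\in[0,1]$ be a loss, and let $F(h)=\mathbb E_{x\sim P}f(h;x)$. We study two problems.

**P1:** Minimize $B$ over client-level protocols that, for every $P$, output $\hat h$ with $F(\hat h)\le\min_{\mathcal H}F+\alpha$ with probability at least $0.9$.

**P2:** Minimize $B$ over client-level protocols that approximately reproduce the transcript law of a given record-level protocol, for every $P$.

At the record level, a single client meets the requirement of P1, even with probability $0.95$, by running the exponential mechanism on

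$$m=O\big(d/\alpha^2+d/(\alpha\epsilon)\big) \tag{2}$$

records [12, 3]. Below, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3. THEORETICAL ANALYSIS

We first bound what a client-level transcript reveals about $P$, and then construct two hard problems.

### 3.1. Privacy Analysis

For a prior on laws $P$ over a finite record space, define

$$\eta=\sup_{|\phi|\le1}\operatorname{Var}_P\big(\mathbb E_{D\sim P^M}\phi(D)\big).$$

**Lemma 1 (Leakage under Adaptive Sampling).** *Let $\mathbb P_P$ be the transcript law of a client-level protocol. There is a law $\mathbb Q$, not depending on $P$, such that*

$$\mathbb E_P\,\mathrm{TV}(\mathbb P_P,\mathbb Q)\le\sqrt{\eta B/8}.$$

*If $\delta>0$, the left side is at most $\sqrt\eta\sum_{i=1}^N\sinh\epsilon_i+4N\delta$.*

*Proof.* See Appendix A.

*Remark.* Quantities like $\eta$ underlie earlier lower bounds for distributed privacy [13, 14]. The difficulty is to make $\eta$ exponentially small although a single dataset reveals a good model.

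### 3.2. Utility Analysis

**Theorem 1 (Lower Bound for Agnostic Learning).** *Let $\alpha\le1/4$ and*

$$d_0=d-3>0,\qquad V=\frac{4M\alpha^2}{1-4\alpha^2},\qquad K=\lceil2V/d_0\rceil .$$

*Suppose $K\le d_0$. There is a class of $e^d$ binary classifiers for which every solution of P1, even one that may output an arbitrary classifier, has*

$$B\ge\frac1{2K}\exp\Big(\frac{d_0^2}{4V+2d_0}\Big). \tag{3}$$

*Proof.* See Appendix B.

*Remark.* The models lie on a ladder of quality levels, and each level is hidden by the sampling noise of the much larger level below it. This resembles the exponential-intensity particle systems of [15]. Every client sees good models, but different clients see different ones. Placing disjoint smooth bumps on a packing of the unit ball transfers (3) to global minimization of $O(1)$-smooth, $O(1)$-Lipschitz non-convex losses in dimension $O(d)$.

The records in Theorem 1 have about $e^d$ bits. The next result does not need long records.

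**Theorem 2 (Lower Bound with Short Records).** *Let $n$ be sufficiently large, let $q\in[n^5,2n^5]$ be prime, and let $M\le n^2$. Take records $x\in\mathbb Z_q^n$, models $\mathcal H=\mathbb Z_q^n\setminus\{0\}$, and*

$$f(h;x)=\tfrac12\big(1-\cos(2\pi\langle h,x\rangle/q)\big).$$

*Every solution of P1 with $\alpha=1/4$ has $B\ge c\exp(c\min\{n,n^2/M\})$.*

*Proof.* See Appendix C.

*Remark.* By (2), one record-level client with $O(n\log n/\epsilon)$ records solves this problem for $\epsilon\le1$. By Lemma 1, both theorems extend to $\delta\le1/(100N)$, with $\sum_i\sinh\epsilon_i$ bounded below by a constant times the square root of the stated bound.

## 4. OPTIMAL CLIENT-LEVEL PROTOCOLS

We now match Theorem 1 and then solve P2.

### 4.1. Algorithm for P1

Let $F_D$ be the empirical loss on $D$, and let $Q_D(h)\propto e^{-\lambda F_D(h)}$ be the exponential mechanism. The main step is an estimate of how often different datasets favor the same model.

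**Lemma 2 (Rare Agreement).** *Let $v=\lambda/(2\sqrt M)\ge2$. For a sufficiently large $C$, define $\tau$ and $s$ by*

$$\ln\frac1\tau=e^{6\lambda/M}\big(1+Cv^{-1/4}\big)\frac{v^2}8,\qquad s=\frac{e^{-Cv^{3/2}}}{\lambda}.$$

*Let $b_h$ be the largest $b$ with $\Pr_{D\sim P^M}[Q_D(h)\ge b]\ge\tau$. Then $\sum_hb_h\ge s$, for every $P$ and $f$.*

*Proof.* See Appendix D.

Write $\mathcal E=d^2/(16\alpha^2M)$. Algorithm 1 combines correlated sampling with private counting, as in [7], in a regime where agreement is exponentially rare.

**Algorithm 1: Client-Level PLDP Learning**

1. Set $\lambda=(d+5\mathcal E)/\alpha$, and take $\tau,s$ from Lemma 2.
2. Repeat $\lceil100/s\rceil$ times:
   - Publish independent standard exponential variables $(u_h)_{h\in\mathcal H}$.
   - Each client in a fresh group nominates $\arg\min_hu_h/Q_{D_i}(h)$.
   - Count nominations to accuracy $\tau/24$, and keep the models whose estimate is at least $\tau/8$.
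3. Poll the loss of each kept model to accuracy $1/\lambda$, and output the best one. If the clients run out, output an arbitrary model.

**Theorem 3 (Sharp Exponent).** *Suppose $\alpha\le1/4$, $\mathcal E/d\to0$ and $\mathcal E/\ln(d/\alpha)\to\infty$. For every class and loss, Algorithm 1 solves P1 on any population with budgets at most $1$ and mass at least $\exp((1+o(1))\mathcal E)$. If also $\alpha\to0$, then mass $\exp((1-o(1))\mathcal E)$ is necessary for some class.*

*Proof.* See Appendix D.

*Remark.* Algorithm 1 contacts each client once and accepts any profile of budgets in $(0,1]$. Adaptive sampling and repeated participation therefore cannot improve the worst-case exponent.

### 4.2. Converting Record-Level Protocols

**Theorem 4 (Conversion for All Tasks).** *Let $\Pi$ be a record-level $(\epsilon_i,\delta)$-private protocol with $N$ clients, dataset sizes $m_i\le M$, and at most $T$ bits sent in total. Put*

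$$\kappa=\max_i\frac{m_i^2(e^{\epsilon_i}-1)^2}{M}.$$

*Let $\beta\in(0,1)$. On any population with budgets at most $1$ and mass at least $(2T/\beta)^Ce^{C\kappa}$, there is a purely client-level private protocol, using one bit per client, whose output is within total variation $\beta+8TNM^2\delta$ of the transcript of $\Pi$, for every $P$.*

*Proof.* See Appendix E.

*Remark.* This covers the Gaussian protocol of [1] once its messages are rounded and $\delta$ is small. If the original clients have different laws $P_i$, the same proof applies given a population of this mass for each law.

**Corollary 1.**

1. *Let $\epsilon\le1$, $M\ge m$, $\epsilon m\to\infty$ and $\epsilon^2m^2/(M\ln(\epsilon m))\to\infty$. Some task is solved by one record-level $\epsilon$-private client with $m$ records and $O(\epsilon m)$ bits, but needs client-level mass $\exp(\Omega(\epsilon^2m^2/M))$.*
2. *Let $\alpha\le1/4$. Mass polynomial in $d$ suffices for P1 for all classes if and only if $M=\Omega(d^2/(\alpha^2\ln d))$.*

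*Proof.* For the first part, take $\alpha=1/4$ and $d\approx c\epsilon m$ in (2) and (3). In the second part, necessity follows from (3). For sufficiency, apply Theorem 4 with $\beta=0.05$ to the learner (2) with $m=M$ and $\epsilon=Cd/(\alpha M)$. Then $T=O(d)$ and $\kappa=O(\ln d)$. ∎

## 5. CONCLUSION

Replacing record-level by client-level local privacy requires, in the worst case, either nearly quadratically more records per client or superpolynomially more clients. We determined the exponent of this trade-off up to a constant for general protocols, and with its leading constant for agnostic learning. The results concern statistical cost, and the protocols are not claimed to be computationally efficient.

## 6. REFERENCES

[1] Y. Chen, W. Xu, X. Wu, M. Zhang, and B. Luo, "Personalized local differentially private federated learning with adaptive client sampling," in *ICASSP*, 2024.

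[2] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," in *ICLR*, 2023.

[3] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?," *SIAM J. Comput.*, 2011.

[4] J. Ullman, "Tight lower bounds for locally differentially private selection," arXiv:1802.02638, 2018.

[5] V. Feldman and B. Ghazi, "On the power of learning from k-wise queries," in *ITCS*, 2017.

[6] A. Kent, T. Berrett, and Y. Yu, "Rate optimality and phase transition for user-level local differential privacy," arXiv:2405.11923, 2024.

[7] B. Ghazi, R. Kumar, and P. Manurangsi, "User-level differentially private learning via correlated sampling," in *NeurIPS*, 2021.

[8] M. Bun et al., "Stability is stable: Connections between replicability, privacy, and adaptive generalization," in *STOC*, 2023.

[9] B. Ghazi et al., "User-level differential privacy with few examples per user," in *NeurIPS*, 2023.

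[10] R. Bassily and A. Smith, "Local, private, efficient protocols for succinct histograms," in *STOC*, 2015.

[11] M. Aliakbarpour, A. Fallah, S. Roy, and R. Stevens, "High-probability bounds for heterogeneous local differential privacy," arXiv:2510.11895, 2025.

[12] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS*, 2007.

[13] J. Duchi, M. Jordan, and M. Wainwright, "Local privacy and statistical minimax rates," in *FOCS*, 2013.

[14] A. Cheu and J. Ullman, "The limits of pan privacy and shuffle privacy for learning and estimation," in *STOC*, 2021.

[15] A. Ruzmaikina and M. Aizenman, "Characterization of invariant measures at the leading edge for competing particle systems," *Ann. Probab.*, 2005.

[16] H. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, 1975.

[17] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, 1945.

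[18] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, 1993.

[19] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, 2001.

[20] H. Oh, "Uniform pointwise bounds for matrix coefficients of unitary representations and applications to Kazhdan constants," *Duke Math. J.*, 2002.

[21] C. Dwork et al., "Generalization in adaptive data analysis and holdout reuse," in *NeurIPS*, 2015.

[22] R. Rogers, A. Roth, A. Smith, and O. Thakkar, "Max-information, differential privacy, and post-selection hypothesis testing," in *FOCS*, 2016.

[23] B. Balle, G. Barthe, and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," in *NeurIPS*, 2018.

## APPENDIX

### A. Proof of Lemma 1

Let $\bar P=\mathbb E_PP^M$, and let $\mathbb Q$ be the transcript law when the datasets are drawn independently from $\bar P$. For $z$ in its support, put

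$$r_i(z,D)=\frac{\ell_i(z,D)}{\int\ell_i(z,\cdot)\,d\bar P},\qquad R_i(z,P)=\int r_i(z,\cdot)\,dP^M .$$

By (1), $d\mathbb P_P/d\mathbb Q=\prod_iR_i$ on this support. Also $\mathbb E_PR_i=1$ for each $z$.

Suppose $\delta=0$ and fix $z$. Privacy puts $r_i$ in an interval $[a,e^{\epsilon_i}a]$ with $0<a\le1$. Since $-\ln R\le(1-R)+(1-R)^2/R$,

$$\mathbb E_P[-\ln R_i]\le\frac{\operatorname{Var}_PR_i}{a}\le\frac{\eta(e^{\epsilon_i}-1)^2}4 .$$

Clients not contacted in $z$ contribute zero. Summing and averaging over $z\sim\mathbb Q$ gives $\mathbb E_P\mathrm{KL}(\mathbb Q\|\mathbb P_P)\le\eta B/4$. Pinsker's and Jensen's inequalities give the first claim.

In general, $r_i(\cdot,D)$ is the density of the transcript given $D_i=D$ with respect to $\mathbb Q$. Privacy therefore gives

$$\mathbb E_{\mathbb Q}(r_i-e^{\epsilon_i})_+\le\delta,\qquad\mathbb E_{\mathbb Q}(e^{-\epsilon_i}-r_i)_+\le\delta .$$

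Clipping $r_i$ to $[e^{-\epsilon_i},e^{\epsilon_i}]$ changes both $R_i$ and its prior mean by at most $2\delta$ on average. This interval has half-length $\sinh\epsilon_i$, so $\mathbb E|R_i-1|\le\sqrt\eta\sinh\epsilon_i+4\delta$. Finally,

$$\mathrm{TV}(\mathbb P_P,\mathbb Q)=\mathbb E_{\mathbb Q}\Big(1-\prod_iR_i\Big)_+\le\sum_i\mathbb E_{\mathbb Q}|R_i-1|.\qquad∎$$

### B. Proof of Theorem 1

**The prior.** Fix $\alpha'\in(\alpha,1/2)$, and let $V'$ be $V$ with $\alpha'$ in place of $\alpha$. Put $L=d_0/K\ge1$ and $\Delta=\alpha'/K$. Each $h\in\mathcal H$ independently receives a level $k_h\in\{-K,\dots,K\}$ with probabilities $\pi_k\propto e^{-L|k|}$. The normalizing sum is less than $3$. Hence $e^d\pi_K>6$, and some model has level $K$ with probability at least $0.99$.

To draw a record, take a uniform label $y\in\{\pm1\}$ and independent signs $\omega_h$ with $\Pr[\omega_h=1]=1/2+k_h\Delta$. The features are $(y\omega_h)_{h\in\mathcal H}$. Model $h$ predicts feature $h$, so its error is $1/2-k_h\Delta$.

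**Bounding $\eta$.** Let $\nu_k$ be the law of the $M$ signs observed in one coordinate of level $k$, and let $\bar\nu=\sum\pi_k\nu_k$. The squared maximal correlation between the level and these signs is at most the sum of the squared nontrivial singular values of the conditional expectation operator. That sum is

$$I=\sum_k\pi_k\sum_\omega\frac{\nu_k(\omega)^2}{\bar\nu(\omega)}-1 .$$

The term $k=0$ is at most $1$, because $\bar\nu\ge\pi_0\nu_0$. For $k\ne0$, let $k'$ be the neighboring level closer to zero. Using $\bar\nu\ge\pi_{k'}\nu_{k'}$, the term is at most

$$e^{-L}\Big(1+\frac{\Delta^2}{1/4-\alpha'^2}\Big)^M\le e^{-L+V'/K^2}.$$

The maximal correlation of a product of independent pairs is the largest of their maximal correlations [16]. The coordinates form independent pairs, and the labels are independent of all of them. Thus $\eta\le I\le2Ke^{-L+V'/K^2}$.

**The lower bound.** If level $K$ occurs, a successful classifier must have error below $1/2$. Negating all levels preserves the prior and has the effect of flipping the label. A classifier independent of the levels therefore has error below $1/2$ with probability at most $1/2$.

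Under $\mathbb Q$, the success probability is thus at most $0.51$. Lemma 1 gives $\sqrt{\eta B/8}\ge0.39$, so $B\ge1/\eta$. Let $\alpha'\downarrow\alpha$ and note that

$$L-\frac V{K^2}\ge\frac{d_0}{2K}\ge\frac{d_0^2}{4V+2d_0}.\qquad∎$$

### C. Proof of Theorem 2

Since $\eta$ is nondecreasing in $M$, we may assume $16n\le M\le n^2$. We use four published facts.

**(F1)** A Haar-random lattice $\Lambda\subset\mathbb R^n$ of covolume one satisfies $\mathbb E\sum_{x\in\Lambda\setminus0}\psi(x)=\int\psi$ for integrable $\psi\ge0$ [17]. Its dual $\Lambda^*$ has the same law.

**(F2)** For covolume one, the shortest nonzero vector of $\Lambda^*$ has length $\lambda_1^*\le\sqrt n$ (Minkowski). The covering radius of $\Lambda$ is at most $n/(2\lambda_1^*)$ [18].

**(F3)** If $k\ge16n$, the singular values of an $n\times k$ standard Gaussian matrix lie in $[\sqrt k/2,3\sqrt k/2]$, except with probability $2e^{-k/32}$ [19].

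**(F4)** Let $\pi$ be a unitary representation of $G=SL_n(\mathbb R)$, $n\ge3$, without nonzero invariant vectors. If $u,u'$ are $SO(n)$-fixed and $g$ has singular values $a_1\ge\dots\ge a_n$, then [20, Theorem 1.1]

$$|\langle\pi(g)u,u'\rangle|\le\xi(g)\|u\|\|u'\|,\qquad\xi(g)=\prod_{i\le n/2}\Xi(a_i/a_{n+1-i}),$$

where $\Xi(a)=\frac2\pi\int_0^{\pi/2}(a\cos^2\theta+a^{-1}\sin^2\theta)^{-1/2}d\theta$.

By Gauss's formula, $1/\Xi(a)$ is the arithmetic-geometric mean of $a^{1/2}$ and $a^{-1/2}$. Hence

$$\Xi(a)\le\cosh(\tfrac12\ln a)^{-1/2}\le1,\qquad\Xi(a)\le e^{-c(a^2-1)^2}\ \text{ for }1\le a\le3. \tag{4}$$

**Step 1: the prior.** Let $\Gamma=\{\gamma\in SL_n(\mathbb Z):\gamma\equiv I\bmod q\}$. Draw $A\Gamma$ from the Haar probability measure on $G/\Gamma$, and put $\Lambda=A\mathbb Z^n$. Let $r=4n^4$, let $\varphi$ be the density of $\mathcal N(0,r^2I_n)$, and let $Z=\sum_{e\in\mathbb Z^n}\varphi(Ae)$.

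A record is $e\bmod q$, where $e\in\mathbb Z^n$ has probability $\varphi(Ae)/Z$. Its law $P_A$ depends only on $A\Gamma$. Poisson summation gives $Z\ge1$ and

$$1-2F(h)=\frac1Z\sum_{w\in\Lambda^*}\exp\big(-2\pi^2r^2\|w+A^{-\top}h/q\|^2\big)\ge0. \tag{5}$$

Call $A$ *good* if $\lambda_1^*\ge1/2$ and $Z\le1+e^{-n}/M$. By (F1), $\mathbb E(Z-1)=\varphi(0)\le r^{-n}$, and $\Pr[\lambda_1^*<1/2]$ is at most the volume of a ball of radius $1/2$. So $A$ is good except with probability $2e^{-n}$. A good lattice has covering radius at most $n$.

**Step 2: guessing fails.** A shortest dual vector has the form $A^{-\top}h$ with $h$ primitive, so $h\not\equiv0\bmod q$. For good $A$, (5) and (F2) give $1-2F(h)\ge Z^{-1}e^{-2\pi^2r^2n/q^2}=1-o(1)$. Success therefore requires $1-2F(\hat h)\ge0.4$.

The prior is invariant under right multiplication by $SL_n(\mathbb Z)$, which acts transitively on nonzero vectors modulo $q$. The average record law is thus constant on nonzero vectors. For each fixed $h\ne0$, this and (F1) give

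$$\mathbb E[1-2F(h)]\le\mathbb EP_A(0)\le\varphi(0)+q^{-n}.$$

By (5) and Markov's inequality, an output independent of $A$ succeeds with probability $o(1)$. By Lemma 1, it remains to prove $\eta\le Ce^{-cn^2/M}$.

**Step 3: sampling as a random deformation of the lattice.** Let $\varphi_M$ be the product of $M$ copies of $\varphi$ on $\mathbb R^{n\times M}$. Let $\mathcal B$ be the operator-norm unit ball in that space. Put $W=r^2XX^\top$, where $X$ is an $n\times k$ standard Gaussian matrix and $k=M+n+1$.

The Wishart density of $W$ is proportional to $(\det W)^{M/2}e^{-\operatorname{tr}W/2r^2}$. The convex body $\mathcal K_W=\{Y:YY^\top\preceq W\}=W^{1/2}\mathcal B$ has volume proportional to $(\det W)^{M/2}$. Hence

$$\mathbb E_W\frac{\mathbf 1\{Y\in\mathcal K_W\}}{\operatorname{vol}\mathcal K_W}=\varphi_M(Y). \tag{6}$$

Indeed, the left side is a probability density proportional to $\int_{W\succeq YY^\top}e^{-\operatorname{tr}W/2r^2}dW$, and so to $e^{-\|Y\|_F^2/2r^2}$.

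Fix $|\phi|\le1$ and put $\Phi(A)=\mathbb E_{D\sim P_A^M}\phi(D)$. For $t>0$ define

$$\Psi_t(A)=\frac1{\operatorname{vol}(t\mathcal B)}\sum_{U\in\mathbb Z^{n\times M}:\ AU\in t\mathcal B}\phi(U\bmod q).$$

Let $N_t(A)$ be the same expression with $\phi=1$. Both are left $SO(n)$-invariant functions on $G/\Gamma$. Write $W^{1/2}=tg^{-1}$ with $t>0$ and $g\in G$. Then (6) gives the exact identity

$$Z^M\Phi(A)=\mathbb E_W\Psi_t(gA). \tag{7}$$

**Step 4: truncation.** Let $\tilde\Psi_t=\Psi_t\mathbf 1\{N_t\le3\}$, so that $|\tilde\Psi_t|\le3$. Fix a good $A$. The Voronoi cell $\mathcal V$ of $\Lambda^M$ is centrally symmetric, has volume one, and has Frobenius radius at most $n\sqrt M$.

If $W\succeq(r^2M/16)I$, then $\mathcal V\subset(4n/r)\mathcal K_W$. Comparing volumes gives $N_t(gA)\le(1+4n/r)^{nM}\le3$, so truncation has no effect.

For any other $W$, every $Y\in\mathcal K_W$ has least singular value $\sigma_{\min}(Y)<r\sqrt M/4$. By (6), truncation changes (7) by at most

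$$\sum_{U:\ \sigma_{\min}(AU)<r\sqrt M/4}\varphi_M(AU).$$

Jensen's inequality and the symmetry of $\mathcal V$ give $\int_{Y+\mathcal V}\varphi_M\ge\varphi_M(Y)e^{-n^2M/2r^2}\ge\varphi_M(Y)/2$. The cells in the last sum lie in $\{\sigma_{\min}<r\sqrt M/2\}$. By (F3), the sum is at most $4e^{-M/32}$.

Put $\tilde\Phi(A)=\mathbb E_W\tilde\Psi_t(gA)$. For good $A$ we have $Z^M\le1+2e^{-n}$, and for all $A$ we have $|\Phi-\tilde\Phi|\le4$. Therefore

$$\|\Phi-\tilde\Phi\|_{L^2(G/\Gamma)}\le Ce^{-cn}. \tag{8}$$

**Step 5: the spectral gap.** The mean-zero functions in $L^2(G/\Gamma)$ form a representation without nonzero invariant vectors. Let $u$ and $u_t$ be the centered versions of $\tilde\Phi$ and $\tilde\Psi_t$. Each $u_t$ is $SO(n)$-fixed and has norm at most $3$. The function $u$ is also $SO(n)$-fixed, because the law of $W$ is invariant under orthogonal conjugation. By (F4) and $\xi(g^{-1})=\xi(g)$,

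$$\|u\|^2=\mathbb E_W\langle u_t(g\,\cdot),u\rangle\le3\|u\|\,\mathbb E\xi(g). \tag{9}$$

Let $w_1\ge\dots\ge w_n$ be the eigenvalues of $XX^\top$, with median $\bar w$. Split $X$ into blocks $X_1,X_2$ of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ rows. On the event in (F3),

$$\sum_{i\le n/2}(w_i-w_{n+1-i})^2\ge\|XX^\top-\bar wI\|_F^2\ge\|X_1X_2^\top\|_F^2\ge\frac k4\,\chi .$$

Here $\chi$ is the total squared length of the projections of the rows of $X_2$ onto the row space of $X_1$. It is chi-squared with $\lfloor n^2/4\rfloor$ degrees of freedom, so $\chi\ge n^2/8$ except with probability $e^{-cn^2}$.

On these events all $w_i$ lie in $[k/4,9k/4]$, and (4) gives $\xi(g)\le e^{-cn^2/k}$. Since $\xi\le1$ always, $\mathbb E\xi(g)\le Ce^{-cn^2/M}$. Together with (8) and (9), this gives $\operatorname{Var}\Phi\le Ce^{-cn^2/M}$, uniformly in $\phi$. ∎

### D. Proofs of Lemma 2 and Theorem 3

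**Proof of Lemma 2.** Put $X_h(D)=-\lambda F_D(h)$ and $Y(D)=\ln\sum_he^{X_h(D)}$, with means $\mu_h$ and $\bar Y$ under $P^M$. Then $\ln Q_D(h)=X_h-Y$. One record changes each of $X_h$ and $Y$ by at most $\lambda/M$. Both are therefore subgaussian with variance proxy $v^2$.

*An auxiliary experiment.* Draw $D\sim P^M$, then $h\sim Q_D$, and set $a=X_h(D)-\mu_h+\zeta$ with $\zeta$ standard Laplace. The outcome $o=(h,a)$ has density

$$p(o)=\mathbb E_D\big[Q_D(h)\,\tfrac12e^{-|a-X_h(D)+\mu_h|}\big].$$

Let $\nu_o$ be the law of $D$ given $o$, and let $\iota=\mathrm{KL}(\nu_o\|P^M)$. Form $D^\rho$ by keeping each record independently with probability $\rho$ and otherwise redrawing it from $P$. Let $\nu_o^\rho$ be its law given $o$. We claim that

$$\mathrm{KL}(\nu_o^\rho\|P^M)\le e^{6\lambda/M}\rho^2\iota . \tag{10}$$

One record changes the log-density of $\nu_o$ by at most $3\lambda/M$. So the conditional density $r$ of each record given the earlier ones, relative to $P$, lies in $[e^{-3\lambda/M},e^{3\lambda/M}]$. Given those earlier original records, the resampled record has density $1+\rho(r-1)$.

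For $\psi(r)=r\ln r-r+1$ we have $\psi''(r)=1/r$, and hence $\psi(1+\rho(r-1))\le e^{6\lambda/M}\rho^2\psi(r)$. By convexity, conditioning on the earlier resampled records instead can only decrease the average divergence. The chain rule gives (10).

*Good outcomes.* Let $J=\lceil v^{1/4}\rceil\ge2$ and define

$$W=|\zeta|+\sum_{\rho\in\{0,1/J,\dots,1\}}\big|\ln Q_{D^\rho}(h)-(\mu_h-\bar Y+\rho a)\big| .$$

Each summand is at most

$$|Y(D^\rho)-\bar Y|+\big|X_h(D^\rho)-\mu_h-\rho(X_h(D)-\mu_h)\big|+|\zeta| .$$

The first term has mean at most $v$, because $D^\rho$ has marginal law $P^M$. Given $(D,h)$, the expression inside the second term is centered and has variance at most $v^2$. Thus $\mathbb EW\le w/2$, where $w=2+2(J+1)(2v+1)=O(v^{5/4})$.

Call $o$ *good* if $\mathbb E[W\mid o]\le w$. Good outcomes have probability at least $1/2$.

Fix a good $o$. Then $|a|\le\lambda+w$. The Donsker–Varadhan inequality gives $\mathbb E[X_h-\mu_h\mid o]\le v\sqrt{2\iota}$, so

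$$a\le v\sqrt{2\iota}+w. \tag{11}$$

Bayes' formula and the summand with $\rho=1$ give

$$\iota\le\mathbb E[\ln Q_D(h)\mid o]-\ln p(o)\le\mu_h-\bar Y+a+w-\ln p(o). \tag{12}$$

*Choosing the resampling rate.* Put $t=\sqrt{\iota/2}/v$, and let $\rho$ be the smallest grid point with $\rho\ge1-t$. By (11), $(1-\rho)a\le\iota+w$. By (12), it follows that $\mu_h-\bar Y+\rho a\ge\ln p(o)-2w$. Markov's inequality then shows that the event

$$\mathcal G=\big\{D':Q_{D'}(h)\ge p(o)e^{-(J+2)w}\big\}$$

has $\nu_o^\rho(\mathcal G)\ge1-1/J$.

If $t\ge1$, then $\rho=0$. Otherwise $\rho t\le t(1-t)+1/J\le1/4+1/J$. In both cases,

$$\rho^2\iota=2v^2(\rho t)^2\le\frac{v^2}8\Big(1+\frac4J\Big)^2 .$$

For any law $\nu$, data processing gives $\nu(\mathcal G)\ln(1/P^M(\mathcal G))\le\mathrm{KL}(\nu\|P^M)+\ln2$. With (10), this yields $P^M(\mathcal G)\ge\tau$.

Hence $b_h\ge p(h,a)e^{-(J+2)w}$ for every good $(h,a)$. Integrating over the good outcomes gives

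$$2(\lambda+w)\sum_hb_h\ge\tfrac12e^{-(J+2)w}.$$

Since $(J+2)w=O(v^{3/2})$, the lemma follows. ∎

**Proof of Theorem 3.** Necessity follows from (3). Privacy holds because each client sends one private sign. Under the hypotheses,

$$\lambda\sim d/\alpha,\qquad\lambda/M\to0,\qquad v^2\sim4\mathcal E,\qquad\ln(1/\tau)\sim\mathcal E/2,\qquad s=e^{-o(\mathcal E)}.$$

*Accurate models carry the quantiles.* Let $h^*$ minimize $F$. We have $\ln Q_D(h)\le X_h-X_{h^*}$, and the right side is subgaussian with variance proxy $4v^2$. Therefore

$$\ln b_h\le-\lambda\big(F(h)-F(h^*)\big)+v\sqrt{8\ln(1/\tau)} .$$

The last term is $(4+o(1))\mathcal E$. Let $\mathcal H_0$ consist of the models with excess risk at most $\alpha-2/\lambda$. The other models contribute at most $e^{-(1-o(1))\mathcal E}$ to $\sum b_h$. By Lemma 2, eventually $\sum_{\mathcal H_0}b_h\ge s/2$.

*One accurate model is nominated often.* In a repetition, let $h_0$ minimize $u_h/b_h$ over $\mathcal H_0$. The minimum is exponential with rate at least $s/2$, so it is at most $1$ with probability at least $s/4$.

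Condition on $h_0$ and on such a value of the minimum. The other $u_h$ remain independent and stochastically dominate standard exponentials. Any dataset with $Q_D(h_0)\ge b_{h_0}$ thus nominates $h_0$ with probability at least $1/e$ over those variables.

It follows that, with probability at least $1/e-1/6>1/5$, at least one sixth of these datasets (by $P^M$-measure) nominate $h_0$. So each repetition, with probability at least $s/20$, has a model of $\mathcal H_0$ with nomination probability at least $\tau/6$. Some repetition has one with probability at least $1-e^{-5}$.

*Cost.* Allow total failure probability $0.01$ for the counts and $0.01$ for the polls. Accurate counts keep that model and at most $12/\tau$ models per repetition. Accurate polls then give excess risk at most $\alpha$. The counts use mass $\tau^{-2}e^{o(\mathcal E)}$ and the polls use $\tau^{-1}e^{o(\mathcal E)}$. Forming the groups greedily wastes mass less than $3$ per group. The total is $e^{(1+o(1))\mathcal E}$. ∎

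### E. Proof of Theorem 4

We bound each client's posterior density, following the max-information approach of [21, 22, 8]. We then generate the transcript one bit at a time by polling. Let $\beta_0=\beta/(5T)$.

**Step 1: subsampling.** Give each client of $\Pi$ a dataset of $M$ records, and let it use a secret uniformly random ordered subsample of size $m_i$. The transcript law is unchanged. Such subsampling multiplies both $e^{\epsilon_i}-1$ and $\delta$ by $m_i/M$ [23]. The modified protocol is therefore record-level $(\ln(1+u),\delta)$-private, where $u=\sqrt{(\kappa+1)/M}$. We simulate this protocol.

**Step 2: posterior densities.** Fix a time, and let $z$ be the prefix before the next bit. By (1), the posterior density of $D_i=(x_1,\dots,x_M)$ relative to $P^M$ is $\ell_i/\bar\ell_i$, where $\bar\ell_i=\int\ell_i\,dP^M$. Write it as $\prod_jr_j$, where $r_j$ is the density of $x_j$ given $(z,x_{<j})$.

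By Bayes' formula, $r_j=p(z\mid x_{\le j})/p(z\mid x_{<j})$. Put $\xi_j=\int((1+u)^{-1}-r_j)_+\,dP$. Privacy gives

$$\mathbb E\xi_j\le\delta,\qquad\mathbb E\int(r_j-1-u)_+\,dP\le\delta .$$

Thus $\Pr[r_j>1+2u]\le(2+1/u)\delta\le3\sqrt M\delta$ and $\Pr[\sum_j\xi_j>1]\le M\delta$. Outside an event of probability $4NM^2\delta$, neither occurs for any client.

On $\{r_j\le1+2u\}$ we have $(r_j-1)^2\le4u^2+2((1+u)^{-1}-r_j)_+$. Since $\int r_j\,dP=1$,

$$\int r_j^2\,\mathbf 1\{r_j\le1+2u\}\,dP\le1+4u^2+2\xi_j .$$

Given $z$, the partial products of $r_j\mathbf 1\{r_j\le1+2u\}e^{-4u^2-2\xi_j}$ therefore form a supermartingale.

Apply Markov's inequality to the next speaker, who is determined by $z$, and write $\ell,\bar\ell$ for that client's quantities. With $A=e^{4\kappa+6}/\beta_0$, we obtain

$$\mathbb E\,\gamma(z)\le\beta_0+4NM^2\delta,\qquad\text{where }\ \gamma(z)=\frac1{\bar\ell}\int\ell\,\mathbf 1\{\ell>A\bar\ell\}\,dP^M . \tag{13}$$

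Also, $\bar\ell$ is at least the probability of the prefix given the public coins. So $\bar\ell\ge\beta_02^{-T}$, except with probability $\beta_0$.

**Step 3: the next bit.** Let $a(D)$ be the probability that the speaker sends $1$, given $z$ and its dataset $D$. The correct probability of a $1$ is $p=\int a\ell\,dP^M/\bar\ell$. For each power of two $\theta\in[\beta_02^{-T},2A]$, poll fresh clients for

$$g(\theta)=\int\min\{\ell/\theta,1\}\,dP^M,\qquad g_1(\theta)=\int a\min\{\ell/\theta,1\}\,dP^M .$$

Use accuracy $\beta_0/(16A)$ and joint failure probability $\beta_0$. Take the largest $\theta$ with $\hat g(\theta)\ge1/(8A)$, and output $1$ with probability $\hat g_1/\hat g$, clipped to $[0,1]$. If there is no such $\theta$, output $0$.

Suppose the polls are accurate, $\gamma(z)\le1/2$ and $\bar\ell\ge\beta_02^{-T}$. The grid point in $[A\bar\ell,2A\bar\ell)$ has $g\ge1/(4A)$, so the selected $\theta$ is at least $A\bar\ell$. Truncating $\ell$ at $\theta$ removes at most a $\gamma(z)$ fraction of its integral, so $|g_1/g-p|\le\gamma(z)$. The polling error changes the ratio by at most $\beta_0$.

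Including all exceptional cases, the error at this step, averaged over the true prefix law, is at most $2\mathbb E\gamma+3\beta_0$. Couple the two processes bit by bit. By (13), they differ with probability at most

$$T(5\beta_0+8NM^2\delta)=\beta+8TNM^2\delta .$$

There are $O(T(T+\ln A))$ polls, each of accuracy $\beta_0/(16A)$. Their total mass is at most $(2T/\beta)^Ce^{C\kappa}$. Each client answers one poll, so the simulation is purely client-level private. ∎
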